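\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Linear and nonlinear recovery of Gaussian location mixtures from moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian location mixture can be reconstructed from the moments of its mixing law through degree \(N\) by a series that is linear in the moments, or by choosing a mixing law that matches them. Under an exponential tail budget, we determine when linear reconstruction attains the optimal exponential rate in total variation: exactly when the dimension \(d\) is \(o(N)\). For every limit of \(d/N\) in \((0,\infty]\) we compute the exponential base of the best linear method, and we prove that every moment-matching method has a strictly smaller base. In each fixed dimension we find the exact order of the minimax error. On the line we find its asymptotic constant and show that a linear method attains it, which proves a conjecture of Do and Dao. The separation comes from a Schwarz lemma for two copies of the mixing measure, whose bound does not involve the dimension.
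\end{abstract}

\section{Introduction}

Is a series expansion the best use of a list of moments? Let \(\gamma=N(0,I_d)\), and let \(\mathcal C_{s,d}(B)\) consist of the probability laws \(\nu\) on \(\R^d\) with \(\int e^{|u|^2/(2s)}d\nu(u)\le B\). We are given the moments of \(\nu\) through degree \(N\) and want the mixture \(\nu*\gamma\). Do and Dao \cite{DD26} showed that the minimax total variation error \(E_{N,d}\) has exponential base \(q=\sqrt{s/(s+2)}\) when \(d=o(N)\). They also gave a method with base \(1/R\) in every dimension, where
\[
R^2=\frac{\sqrt{(2+v)^2+4}-2}{v},\qquad v=s/2 .
\]

Each of their methods for recovering the density from exact moments forms a signed density that is linear in the moments, and each guarantee is proved for that signed density. A different method is always available: choose any law in the class with the given moments and convolve it with \(\gamma\). This leads to two questions. What is the least error \(L_{N,d}\) of a linear method? Does matching moments ever do better?

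\subsection{Main results}

Throughout, \(m=N+1\).

\textbf{High dimension.} \emph{Theorem A} (Theorem~\ref{thm:linear}). If \(d/m\to\rho\in(0,\infty]\), then \(L_{N,d}^{1/m}\) converges to a number \(\lambda(s,\rho)\), given explicitly in terms of a root of one algebraic equation. It tends to \(q\) as \(\rho\downarrow0\) and equals \(1/R\) at \(\rho=\infty\).

\emph{Theorem B} (Theorems~\ref{thm:explicit} and~\ref{thm:gap}). For every \(s>0\) and every \(\rho\in(0,\infty]\), moment matching gives
\[
\limsup E_{N,d}^{1/m}<\lambda(s,\rho).
\]
For all \(N\) and \(d\) it also gives \(E_{N,d}\le Bq^m(1-q^4)^{-d/4}\), and \(E_{N,d}\le B(s/(2-s))^{m/2}\) when \(s<1\).

For instance, at \(s=1/2\) and \(d=N\) the optimal base lies between \(0.447\) and \(0.452\). The best linear method has base \(0.481\), and the previous upper bound was \(0.497\).

\textbf{Fixed dimension.} \emph{Theorem C} (Theorems~\ref{thm:fixed} and~\ref{thm:line}). For each fixed \(d\), both \(E_{N,d}\) and \(L_{N,d}\) have exact order \(q^m/\sqrt m\). On the line,
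\[
E_{N,1}\sim L_{N,1}\sim(B-1)\,\frac{(2/\pi)^{3/2}}{(1-q^4)\sqrt{1+q^2}}\;\frac{q^m}{\sqrt m}.
\]
The exact order was known only for \(d=1\) \cite[Theorem~4.10]{DD26}. The existence of the constant was conjectured in \cite[Section~13]{DD26}.

\subsection{Comparison of the two methods}

A linear method must approximate every translate of \(\gamma\) separately, by a polynomial in the displacement. Our upper bound places the translate in an analytic family of Gaussian kernels over the unit disc and truncates the Taylor series. The lower bound tests against a Gegenbauer polynomial times a Laguerre polynomial. The Gegenbauer polynomial belongs to dimension \(2d-2\), because passing from an \(L^1\) problem to an \(L^2\) problem squares the angular weight.

For moment matching the error is \(\sigma*\gamma\), where the signed measure \(\sigma\) has vanishing moments. A squared Gaussian \(L^2\) norm of this error is the integral of a single Gaussian function against \(\sigma\otimes\sigma\), and the Schwarz lemma bounds it without reference to \(d\). For large \(s\) the \(L^2(\gamma)\) norm of the density ratio may be infinite. The corresponding norm is always finite near the center of the disc used by the optimal linear method, and there it gives a strictly better bound. Harmonic measure carries that gain to the point of interest.

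\subsection{Relation to earlier work}

Whether linear algorithms are optimal is a standard question in optimal recovery \cite{MR77,TWW88}. For convex balanced classes they are optimal for linear functionals, and they can fail for linear operators \cite{WW86}. Recent work on related recovery problems treats point samples of convex functions \cite{BCD26} and inexact Fourier--Hermite coefficients \cite{SV26}. We know of no earlier comparison of linear and nonlinear recovery of mixtures.

The usual comparison of mixtures with matching moments sums a Hermite series and bounds each unmatched moment by the tail assumption. It underlies estimation by moments \cite{WY20,DWYZ23} and approximation by finite mixtures \cite{MWY25}. Lemma~\ref{lem:schwarz} also uses the constraints that the matched moments place on the unmatched ones.

The closest work is \cite{DD26}. Deforming the kernel analytically within the tail budget is the idea of its Proposition~4.9, and the deformation used there is our family at \(\rho=\infty\). Its Proposition~4.11 gives upper bounds in proportional dimension. Our analysis on the line builds on the Hermite differences and the energy argument of its Theorem~4.10. Applying the maximum principle to a semigroup on functions with no low-degree part is familiar from work on tail spaces \cite{MN14,EI20}.

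\section{Recovery model and preliminaries}

Fix \(s>0\) and \(B>1\), and note that \(q^2=v/(1+v)\). We write \(\gamma\) for both the standard Gaussian law and its density. The error \(E_{N,d}\) is the infimum, over maps from the moments of degree less than \(m\) to probability laws, of the worst total variation distance from \(\nu*\gamma\) on \(\mathcal C_{s,d}(B)\).

A \emph{kernel} is a function \(P(x,u)=\sum_{|\alpha|<m}\phi_\alpha(x)u^\alpha\) with \(\phi_\alpha\in L^1(\R^d)\). Every linear or affine method returns \(\int P(\cdot,u)\,d\nu(u)\) for some kernel. Put
\begin{align*}
L_{N,d}&=\inf_P\ \sup_{\nu\in\mathcal C_{s,d}(B)}\frac12\Big\|\nu*\gamma-\int P(\cdot,u)\,d\nu(u)\Big\|_1,\\
\epsilon(P)&=\sup_u e^{-|u|^2/(2s)}\|\gamma(\cdot-u)-P(\cdot,u)\|_1 .
\end{align*}
Thus \(L_{N,d}\) measures the signed output, before any normalization.

A \emph{moment-matching method} returns \(\nu'*\gamma\), where \(\nu'\) is any member of \(\mathcal C_{s,d}(B)\) with the given moments. An \emph{annihilator} is a real signed measure \(\sigma\) with \(\int e^{|u|^2/(2s)}d|\sigma|\le1\) that integrates every polynomial of degree less than \(m\) to zero. Other letters are local to the section in which they are defined.

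\begin{lemma}[reductions]\label{lem:reduce}
(a) Every moment-matching method has error at most \(B\sup_\sigma\|\sigma*\gamma\|_1\), the supremum being over annihilators.

(b) \(\frac14\min(1,B-1)\inf_P\epsilon(P)\le L_{N,d}\le\frac B2\inf_P\epsilon(P)\).

(c) Both errors are nondecreasing in \(d\), and \(E_{N,d}\le2L_{N,d}\).
\end{lemma}

\begin{proof}
(a) The measure \((\nu-\nu')/(2B)\) is an annihilator.

(b) Integration over \(\nu\) gives the upper bound. For the lower bound, subtract the errors at \(\delta_0\) and at \((1-t)\delta_0+t\delta_u\) with weights \(1-t\) and \(1\), where \(t=\min(1,B-1)e^{-|u|^2/(2s)}\).

(c) Embed the mixing law in a larger space and marginalize the output. For the last claim, the normalized positive part of a signed density \(g\) is within total variation \(\|g-f\|_1\) of any probability density \(f\). If the positive part vanishes, any output will do.
\end{proof}

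\section{A Schwarz lemma for two copies}

\begin{theorem}[explicit bounds for moment matching]\label{thm:explicit}
For all \(N\) and \(d\), every moment-matching method has error at most
\[
Bq^m(1-q^4)^{-d/4}.
\]
If \(s<1\), its error is also at most \(B(s/(2-s))^{m/2}\).
\end{theorem}

For an annihilator \(\sigma\) and real \(a,b\), write
\[
r_{a,b}(x)=\int e^{a\langle x,u\rangle-b|u|^2/2}\,d\sigma(u),\qquad \zeta(\beta)=\frac{v\beta}{1+v\beta}.
\]
Then \(\sigma*\gamma=r_{1,1}\gamma\). The map \(\zeta\) takes the half-plane \(\Re\beta>-1/s\) onto the unit disc and fixes zero.

\begin{lemma}[two copies]\label{lem:schwarz}
If \(b-2a^2>-1/s\), then in every dimension
\[
\|r_{a,b}\|_{L^2(\gamma)}^2\le\max\{|\zeta(b)|,|\zeta(b-2a^2)|\}^m .
\]
\end{lemma}

\begin{proof}
Gaussian integration shows that the left side is \(F(b,b-2a^2)\), where
\[
F(\beta_1,\beta_2)=\iint\exp\Big(-\frac{\beta_1}4|u-u'|^2-\frac{\beta_2}4|u+u'|^2\Big)d\sigma(u)\,d\sigma(u').
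\]
If \(\Re\beta_1,\Re\beta_2>-1/s\), the integrand has modulus at most \(e^{(|u|^2+|u'|^2)/(2s)}\). Hence \(F\) is holomorphic there and \(|F|\le1\).

A derivative of order \(n\) at the origin integrates a polynomial of total degree \(2n\) in \((u,u')\). If \(n<m\), each of its monomials has degree less than \(m\) in one of the two variables, so the derivative vanishes.

Let \(M\) be the maximum in the statement. If \(M=0\) we are done. Otherwise the function
\[
t\mapsto F\big(\zeta^{-1}(t\zeta(b)/M),\ \zeta^{-1}(t\zeta(b-2a^2)/M)\big)
\]
is bounded by one on the unit disc and vanishes to order \(m\) at zero. Apply the Schwarz lemma at \(t=M\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Take \(b=1\) and \(a^2=1/(1+q^2)\). Then \(b-2a^2=-1/(1+s)\), and the two values of \(\zeta\) are \(\pm q^2\). With \(g\) the density of \(N(0,a^2I_d)\), the lemma reads \(\int r_{1,1}^2\,g\le q^{2m}\). Since \(\int\gamma^2/g=(1-q^4)^{-d/2}\), Cauchy--Schwarz gives
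\[
\|\sigma*\gamma\|_1\le q^m(1-q^4)^{-d/4}.
\]
For \(s<1\) take \(a=b=1\), where \(|\zeta(-1)|=s/(2-s)\ge\zeta(1)\). Lemma~\ref{lem:reduce}(a) completes both cases.
\end{proof}

The first bound improves the upper bound of \cite[Theorem~4.5]{DD26} for every \(N\) and \(d\). Together with the lower bound there, the second places the optimal base between \(\sqrt{s/(2+s)}\) and \(\sqrt{s/(2-s)}\), however fast the dimension grows. The base is therefore asymptotic to \(\sqrt{s/2}\) as \(s\downarrow0\), whereas \(1/R\sim\sqrt{(1+\sqrt2)s/4}\).

\section{The exact exponent of linear recovery}\label{sec:linear}

\subsection{The rate and its parameters}

For \(0<\rho\le\infty\) and \(0<p<1\) put
\begin{equation}\label{eq:deltaT}
\delta=\frac{1-p^2}{1-p^2+2\rho(1+p^2)},\qquad T=\frac{v(1+\delta p)}{2p+v(p+\delta)},
\end{equation}
with \(\delta=0\) when \(\rho=\infty\). Let \(p\in(0,1)\) be any solution of
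\begin{equation}\label{eq:root}
2p\,[1-\delta p+(\delta-p)T]=(1+\delta)(1-p^2),
\end{equation}
and define
\[
\omega=\delta\,\frac{p-T}{1-pT},\qquad w=\frac{1-\omega^2}{1-\delta^2},\qquad
\lambda(s,\rho)=\sqrt{T\,w^{\rho}} .
\]
At \(\rho=\infty\) we have \(w=1\) and set \(\lambda=\sqrt T\).

\begin{theorem}[linear exponent]\label{thm:linear}
If \(m\to\infty\) and \(d/m\to\rho\in(0,\infty]\), then \(L_{N,d}^{1/m}\to\lambda(s,\rho)\). Moreover \(\lambda(s,\infty)=1/R\).
\end{theorem}

In particular \(\lambda\) does not depend on the choice of solution.

\begin{lemma}[parameters]\label{lem:parameters}
Equation \eqref{eq:root} has a solution in \((0,1)\). Every solution satisfies \(0<T<1\), \(|\omega|\le\delta<1\) and
\begin{align}
v(1+\omega)(1-pT)&=2pT,\label{eq:pa}\\
2p(1-\omega)(1-pT)&=(1+\delta)(1-p^2),\label{eq:pb}\\
(1+\delta)(1-p^2)&<2p(1-\delta p).\label{eq:pc}
\end{align}
At \(\rho=\infty\) one has \(T=R^{-2}\), and \(T\to R^{-2}\) as \(\rho\to\infty\).
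\end{lemma}

\begin{proof}
The left side of \eqref{eq:root} minus the right has a negative limit as \(p\downarrow0\) and the limit \(4/(2+v)\) as \(p\uparrow1\). So a solution exists.

Fix a solution and regard this difference as an affine function \(f\) of \(T\) alone. Let \(T_1=(1+\delta p)/(p+\delta)\), which exceeds both \(1\) and \(T\). Then
\[
f(1)=-(1+\delta)(1-p)^2<0,\qquad f(T_1)=(1-p^2)\Big(\frac{4p\delta}{p+\delta}-1-\delta\Big)<0,
\]
the latter because \(4p\delta\le(p+\delta)^2\). Hence the zero \(T\) of \(f\) lies in \((0,1)\), and \(f(0)>0\). This gives \eqref{eq:pc} and \(|\omega|\le\delta\). The identity
\[
(1\pm\omega)(1-pT)=1\pm\delta p-(p\pm\delta)T
\]
turns the definition of \(T\) into \eqref{eq:pa}, and \eqref{eq:root} into \eqref{eq:pb}.

When \(\delta=0\), eliminating \(p\) gives \((v/T)^2+4v/T=(2+v)^2\), so \(T=R^{-2}\). As \(\rho\to\infty\) we have \(\delta\to0\), while \eqref{eq:pc} keeps \(p>\sqrt2-1\). The last claim follows by continuity.
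\end{proof}

\subsection{An extremal family of Gaussian kernels}

Put \(\mu=(1+\omega)/(1-\omega)\) and \(A=\sqrt{\mu(1+\delta)(1-p^2)/v}\). For \(|t|\le1\) define
\begin{gather*}
\chi=\delta\,\frac{t^2-p}{1-pt^2},\qquad c=\mu\,\frac{1+\chi}{1-\chi},\qquad g=\frac{\sqrt{\mu(1-\delta^2)}}{1-\chi},\\
a=\frac{At}{(1-\chi)(1-pt^2)},\qquad b=\frac{a^2}{c+\mu}+\frac{pt^2}{v(1-pt^2)},\\
K_t(x,u)=(2\pi)^{-d/2}g^d\exp\Big(-\frac c2|x|^2+a\langle x,u\rangle-\frac b2|u|^2\Big).
\end{gather*}
Here \(|\chi|\le\delta<1\), so \(\Re c>0\). For each \(u\), the map \(t\mapsto K_t(\cdot,u)\in L^1\) is holomorphic near the closed disc.

\begin{proposition}[the disc]\label{prop:disc}
We have \(\gamma(x-u)=w^{d/2}K_{\sqrt T}(x,u)\), and \(\|K_t(\cdot,u)\|_1\le e^{|u|^2/(2s)}\) for \(|t|\le1\). The coefficient \([t^n]K_t\) is a polynomial in \(u\) of degree at most \(n\) with coefficients in \(L^1\). Consequently, for all \(N\) and \(d\),
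\begin{equation}\label{eq:upper}
L_{N,d}\le\frac{B}{2(1-\sqrt T)}\,T^{m/2}w^{d/2}.
\end{equation}
\end{proposition}

\begin{proof}
At \(t=\sqrt T\) we have \(\chi=-\omega\), so \(c=1\) and \(g^2=1/w\). The product of \eqref{eq:pa} and \eqref{eq:pb} is
\begin{equation}\label{eq:product}
v(1-\omega^2)(1-pT)^2=(1+\delta)(1-p^2)T,
\end{equation}
which gives \(a=1\). By \eqref{eq:pa}, \(b=\frac{1-\omega}2+\frac{1+\omega}2=1\). This proves the first claim.

For the norm, Gaussian integration gives
\[
\|K_t(\cdot,u)\|_1=\Big(\frac{|g|^2}{\Re c}\Big)^{d/2}
\exp\Big(\frac{|u|^2}2\Big[\frac{(\Re a)^2}{\Re c}-\Re b\Big]\Big).
\]
Let \(|t|=1\). Then \(|\chi|=\delta\), so \(|g|^2=\Re c\). Put
\[
\Delta_0=1-pt^2,\qquad\Delta_1=(1-\chi)\Delta_0=1+\delta p-(p+\delta)t^2 .
\]
If \(t\overline{\Delta_0}=X+\ii Y\), then \(t\overline{\Delta_1}=(1-\delta)X+\ii(1+\delta)Y\). Since \(a=At/\Delta_1\) and \(c+\mu=2\mu\Delta_0/\Delta_1\),
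\[
\frac{(\Re a)^2}{\Re c}=\frac{A^2(1-\delta)X^2}{\mu(1+\delta)|\Delta_0\Delta_1|^2},\qquad
\Re\frac{a^2}{c+\mu}=\frac{A^2[(1-\delta)X^2-(1+\delta)Y^2]}{2\mu|\Delta_0\Delta_1|^2}.
\]
Their difference is
\[
\frac{A^2[(1-\delta)^2X^2+(1+\delta)^2Y^2]}{2\mu(1+\delta)|\Delta_0\Delta_1|^2}
=\frac{1-p^2}{s|\Delta_0|^2}=\frac1s+\Re\frac{pt^2}{v\Delta_0}.
\]
Thus \(\|K_t(\cdot,u)\|_1=e^{|u|^2/(2s)}\) on the circle. The maximum principle gives the bound inside.

Since \(a=O(t)\) and \(b=O(t^2)\), the coefficient \([t^n]K_t\) is \(e^{-c(0)|x|^2/2}\) times a real polynomial of degree at most \(n\) in \(u\). By Cauchy's estimate its \(L^1\) norm is at most \(e^{|u|^2/(2s)}\). Apply Lemma~\ref{lem:reduce}(b) to the kernel \(w^{d/2}\sum_{n<m}T^{n/2}[t^n]K_t\).
\end{proof}

\subsection{A matching witness}

\begin{proposition}[lower bound for kernels]\label{prop:witness}
Let \(k=d-2\ge1\), and write \(m=\ell+2j\) with integers \(\ell,j\ge0\). Let \(-1<\omega<1\) and \(\beta=v(1+\omega)/2\). Every kernel satisfies
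\[
\epsilon(P)^2\ge\frac{c_{s,\omega}}{(m+d)^5}\,4^{-k}\binom{\ell+2k}{k}\binom{\ell+j}{j}
\Big(\frac v2\Big)^{\ell}(1-\omega^2)^{k+\ell}\frac{\beta^{2j}}{(1+\beta)^{2j+2\ell}},
\]
where \(c_{s,\omega}>0\) depends only on \(s\) and \(\omega\).
\end{proposition}

\begin{proof}
For each \(x\) we construct a measure in \(u\) that annihilates \(P(x,\cdot)\). We bound its size and then evaluate it on the Gaussian kernel.

\emph{Construction.} Let \(C_n\sin^n\theta\) be a probability density on \((0,\pi)\), so that \(1/\pi\le C_n\le n+1\). The angle \(\theta\) between a fixed and a uniform direction in \(\R^d\) has density \(C_k\sin^k\theta\). Let \(Q(\cos\theta)\) be the orthonormal polynomial of degree \(\ell\) for the density \(C_{2k}\sin^{2k}\theta\), with \(Q(1)>0\). It is a zonal spherical harmonic in \(\R^{2k+2}\). Therefore \(Q(1)^2\) is the dimension of the space of harmonics of degree \(\ell\), and
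\[
Q(1)^2=\frac{2\ell+2k}{\ell+2k}\binom{\ell+2k}{\ell}\ge\binom{\ell+2k}{\ell}.
\]
Let
\[
\Lambda(\eta)=\sqrt{j!/(j+\ell)!}\;\eta^{\ell/2}L_j^{(\ell)}(\eta)e^{-\eta/2}
\]
be the Laguerre function of unit norm in \(L^2(0,\infty)\).

Write \(u=r\hat u\) and \(\eta=r^2/s\), and let \(d\hat u\) be uniform probability on the sphere. For \(x\ne0\), with \(\theta\) the angle between \(x\) and \(u\), set
\[
d\sigma_x(u)=\frac{C_{2k}}{C_k}\,Q(\cos\theta)\sin^k\theta\;e^{-\eta/2}\Lambda(\eta)\,d\eta\,d\hat u .
\]
Average a polynomial of degree less than \(m\) over the orthogonal maps fixing \(x\). The result is a combination of terms \(r^{i+2h}\cos^i\theta\) with \(i+2h<m\). The angular integral of such a term vanishes unless \(i-\ell\) is even and nonnegative. In that case \(r^{i+2h}\) is \(\eta^{\ell/2}\) times a polynomial in \(\eta\) of degree less than \(j\), and the radial integral vanishes. So \(\sigma_x\) annihilates \(P(x,\cdot)\).

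\emph{Size.} The function \(Q(\cos\theta)\sin^k\theta\) is a trigonometric polynomial of degree \(\ell+k\) with mean square at most one. Cauchy--Schwarz on its coefficients bounds it by \(\sqrt{2(\ell+k)+1}\). The Laguerre recurrence gives \(\int\eta^2\Lambda^2\le Cm^2\), so Cauchy--Schwarz with weight \(m^2+\eta^2\) gives \(\int|\Lambda|\le C\sqrt m\).

Define \(F(|x|^2)=\int e^{\langle x,u\rangle-|u|^2/2}d\sigma_x(u)\). Since \(e^{-\eta/2}=e^{-|u|^2/(2s)}\),
\begin{equation}\label{eq:size}
I:=\int|F(|x|^2)|\,d\gamma(x)=\int\Big|\int[\gamma(x-u)-P(x,u)]\,d\sigma_x(u)\Big|\,dx
\le C(m+d)^2\epsilon(P).
\end{equation}

\emph{Evaluation.} Put \(\kappa=1/(1-\omega)>1/2\). For a harmonic polynomial \(H\) on \(\R^{2k+2}\), completing the square and using the mean value property give
\[
\pi^{-k-1}\int H(x')e^{-\kappa|x'|^2+\langle x',u'\rangle}dx'=\kappa^{-k-1}H\big(u'/(2\kappa)\big)e^{|u'|^2/(4\kappa)}.
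\]
For the solid harmonic associated with \(Q\), in polar coordinates with \(\xi=|x'|^2\), this reads
\[
\int_0^\infty\frac{\xi^{k+\ell/2}e^{-\kappa\xi}}{k!}\int_0^\pi e^{r\sqrt\xi\cos\theta}Q(\cos\theta)\,C_{2k}\sin^{2k}\theta\,d\theta\,d\xi
=\frac{Q(1)(r/2)^\ell e^{r^2/(4\kappa)}}{\kappa^{k+\ell+1}} .
\]
Multiply by \(e^{-r^2/2-\eta/2}\Lambda(\eta)\) and integrate in \(\eta\). The integrals converge absolutely. Rodrigues' formula gives
\[
\int_0^\infty\eta^\ell L_j^{(\ell)}(\eta)e^{-(1+\beta)\eta}d\eta=\frac{(j+\ell)!}{j!}\,\frac{\beta^j}{(1+\beta)^{j+\ell+1}} .
\]
With \(n=k+\ell\) we obtain
\[
J:=\int_0^\infty F(\xi)\xi^{k+\ell/2}e^{-\kappa\xi}d\xi
=\frac{k!\,Q(1)}{\kappa^{n+1}}\Big(\frac v2\Big)^{\ell/2}\sqrt{\frac{(j+\ell)!}{j!}}\,\frac{\beta^j}{(1+\beta)^{j+\ell+1}} .
\]
Under \(\gamma\), the variable \(|x|^2\) has density \(\xi^{k/2}e^{-\xi/2}/(2^{k/2+1}\Gamma(k/2+1))\). Also \(\xi^ne^{-(2\kappa-1)\xi}\le n!\,(2\kappa-1)^{-n}\). Hence
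\[
J^2\le2^{k+2}\Gamma(k/2+1)^2\,n!\,(2\kappa-1)^{-n}I^2 .
\]
Combine this with \eqref{eq:size}, using \((2\kappa-1)/\kappa^2=1-\omega^2\), the bound \(2^k\Gamma(k/2+1)^2\le C\sqrt k\,k!\), and
\[
\frac{k!}{n!}\binom{\ell+2k}{\ell}\frac{(j+\ell)!}{j!}
=\binom{2k}{k}^{-1}\binom{\ell+2k}{k}\binom{\ell+j}{j},\qquad \binom{2k}k\le4^k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
The upper bound is \eqref{eq:upper}. For the lower bound first let \(\rho<\infty\), and apply Proposition~\ref{prop:witness} with the \(\omega\) of Lemma~\ref{lem:parameters}. By \eqref{eq:pa}, \(\beta/(1+\beta)=pT\). By \eqref{eq:product}, the bound becomes
\[
\epsilon(P)^2\ge\frac{c_{s,\omega}T^mw^k}{(m+d)^5}
\left[\binom{\ell+j}{j}p^{2j}(1-p^2)^\ell\right]
\left[\binom{\ell+2k}{k}\Big(\frac{1-\delta}2\Big)^k\Big(\frac{1+\delta}2\Big)^{\ell+k}\right].
\]
Both brackets are binomial probabilities. Take \(j=\lfloor mp^2/(1+p^2)\rfloor\) and \(\ell=m-2j\). Then \(j/(\ell+j)\to p^2\). By \eqref{eq:deltaT},
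\[
\frac k\ell\to\rho\,\frac{1+p^2}{1-p^2}=\frac{1-\delta}{2\delta},\qquad\text{so}\qquad\frac k{\ell+2k}\to\frac{1-\delta}2 .
\]
By Stirling's formula both brackets are \(e^{-o(m)}\). Lemma~\ref{lem:reduce}(b) finishes this case.

If \(d/m\to\infty\), monotonicity in \(d\) gives \(\liminf L_{N,d}^{1/m}\ge\lambda(s,\rho')\) for every finite \(\rho'\). Let \(\rho'\to\infty\) and use \(w\ge1\) and \(T\to R^{-2}\).
\end{proof}

\section{Moment matching beats every linear method}

We keep the notation of Section~\ref{sec:linear}.

\begin{theorem}[exponential separation]\label{thm:gap}
For each \(s>0\) and \(\rho\in(0,\infty]\) there is \(\vartheta<1\) such that, for all \(N\) and \(d\), every moment-matching method has error at most \(B\vartheta^mT^{m/2}w^{d/2}\). In particular, if \(d/m\to\rho\), then
\[
\limsup E_{N,d}^{1/m}\le\vartheta\,\lambda(s,\rho)<\lim L_{N,d}^{1/m}.
\]
\end{theorem}

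\begin{proof}
Let \(\sigma\) be an annihilator and \(H_t=\int K_t(\cdot,u)\,d\sigma(u)\). By Proposition~\ref{prop:disc}, \(H_t\) is holomorphic on the unit disc, has \(L^1\) norm at most one and vanishes to order \(m\) at zero. For a test function \(|\phi|\le1\), the function \(h(t)=t^{-m}\int\phi H_t\) is therefore holomorphic with \(|h|\le1\). We improve this bound on a real interval around zero.

For real \(t\) we have \(g^2/c=(1-\delta^2)/(1-\chi^2)\le1\). Rescaling \(x\) gives
\[
\|H_t\|_1=(g^2/c)^{d/2}\|r_{a/\sqrt c,\,b}\|_{L^1(\gamma)}\le\|r_{a/\sqrt c,\,b}\|_{L^2(\gamma)} .
\]
Put \(\alpha=(1+\delta)(1-p^2)/(2(1+\delta p))\). Since \(\chi(0)=-\delta p\), as \(t\to0\) we have
\[
\frac{vb}{t^2}\to p+\alpha,\qquad\frac{va^2}{ct^2}\to\frac{2\alpha}{1-\delta p}.
\]
The inequality \((1-p)(1-\delta)>0\) gives \(p+\alpha<1\). Inequality \eqref{eq:pc} is equivalent to \(2\alpha/(1-\delta p)<p+\alpha\). Thus \(\zeta(b)/t^2\) and \(\zeta(b-2a^2/c)/t^2\) both have limits of modulus at most \(p+\alpha<1\).

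By Lemma~\ref{lem:schwarz} there are \(\vartheta_0<1\) and \(0<t_1<\sqrt T\), depending only on \(s\) and \(\rho\), with \(|h|\le\vartheta_0^m\) on \([-t_1,t_1]\). Let \(\varpi>0\) be the harmonic measure of this segment in the slit disc, seen from \(\sqrt T\). Since \(\log|h|\) is subharmonic, \(|h(\sqrt T)|\le\vartheta_0^{\varpi m}\). Taking the supremum over \(\phi\) gives
\[
\|\sigma*\gamma\|_1=w^{d/2}\|H_{\sqrt T}\|_1\le\vartheta_0^{\varpi m}\,T^{m/2}w^{d/2}.
\]
Apply Lemma~\ref{lem:reduce}(a).
\end{proof}

\begin{corollary}[when linear recovery suffices]\label{cor:iff}
For a sequence \(d=d_N\), one has \((L_{N,d}/E_{N,d})^{1/m}\to1\) if and only if \(d=o(N)\).
\end{corollary}

\begin{proof}
If \(d=o(N)\), both errors have base \(q\), because the reconstruction in \cite[Theorem~4.5]{DD26} is linear. Otherwise pass to a subsequence on which \(d/m\to\rho\in(0,\infty]\).
\end{proof}

\begin{example}
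For \(s=1/2\) and \(\rho=1\), equation \eqref{eq:root} gives \(p\simeq0.5345\), \(\delta\simeq0.217\), \(T\simeq0.222\) and \(w\simeq1.043\). Hence \(\lambda\simeq0.481\), compared with \(q\simeq0.447\) and \(1/R\simeq0.497\). Theorem~\ref{thm:explicit} bounds the base of moment matching by \(q(1-q^4)^{-1/4}<0.452\).
\end{example}

\section{Fixed dimension}

In this section \(y=u/\sqrt v\) and \(z=x/\sqrt{1+v}\), so that \(e^{|u|^2/(2s)}=e^{|y|^2/4}\).

\subsection{The exact order}

\begin{theorem}[order in every fixed dimension]\label{thm:fixed}
For all \(N,d\ge1\),
\[
L_{N,d}\le C_sB\sqrt d\,(s+2)^{d/2}\,q^m/\sqrt m .
\]
Consequently \(E_{N,d}\asymp L_{N,d}\asymp q^m/\sqrt m\) for fixed \(s,B,d\).
\end{theorem}

We use Mehler's kernel without its normalizing factor,
\[
k_t(z,y)=\exp\Big(-\frac18\Big[\frac{1+t}{1-t}|y-z|^2+\frac{1-t}{1+t}|y+z|^2\Big]\Big),\qquad|t|<1 .
\]

\begin{lemma}[coefficients]\label{lem:coeff}
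For \(n\ge1\) and \(y,z\in\R^d\), \(\big|[t^n](1-t^4)k_t(z,y)\big|\le C(1+|z|)/\sqrt n\), where \(C\) is absolute.
\end{lemma}

\begin{proof}
By continuity assume \(y\ne\pm z\). Since \(|k_t|\le1\), Cauchy's formula may be taken on the unit circle. The coefficient is \(\frac1\pi\Re\int_0^\pi(1-e^{4\ii\theta})e^{-\ii\Phi(\theta)}d\theta\), where \(\Phi\) is real and
\[
\Phi'=n-V,\qquad V(\theta)=\frac{|y-z|^2}{16\sin^2(\theta/2)}+\frac{|y+z|^2}{16\cos^2(\theta/2)}.
\]
We use van der Corput's estimates \cite[Chapter~VIII, \S1]{St93}. If on an interval either \(\Phi'\) is monotone with \(|\Phi'|\ge M\), or \(|\Phi''|\ge M^2\), then
\[
\Big|\int Ae^{-\ii\Phi}\Big|\le CM^{-1}(\|A\|_\infty+\|A'\|_1).
\]

Each summand of \(Ve^{-\theta^2/4}\) is log-convex, so \((\log V)''\ge1/2\). If \(\theta_0\) minimizes \(V\), then \(|V'|\ge V|\theta-\theta_0|/2\). Split the integral at \(\theta_0\). The region \(V\le n/2\) contributes \(O(1/n)\), and it remains to treat \(V>n/2\).

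If \(|y|^2+|z|^2\le n\), then \(V(\pi/2)\le n/4\). Convexity gives \(|V'|\ge n/(4\pi)\) on the remaining region, which contributes \(O(n^{-1/2})\).

Otherwise
\[
|\theta_0-\pi/2|\le2\,\frac{|V'(\pi/2)|}{V(\pi/2)}=\frac{4|\langle y,z\rangle|}{|y|^2+|z|^2}\le\frac{4|z|}{\sqrt n}.
\]
Replacing the amplitude by \(e^{4\ii\theta_0}-e^{4\ii\theta}\) thus costs \(O(|z|/\sqrt n)\). On a dyadic piece \(|\theta-\theta_0|\asymp2^{-i}\) the new amplitude has size and variation \(O(2^{-i})\), while \(|\Phi''|\gtrsim n2^{-i}\). The contributions \(O(2^{-i/2}n^{-1/2})\) sum to \(O(n^{-1/2})\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Expanding the squares gives
\[
\gamma(x-u)=(2\pi)^{-d/2}e^{-|z|^2/4}\,e^{|y|^2/4}k_q(z,y).
\]
It also shows that \(e^{|y|^2/4}[t^n](1-t^4)k_t\) is a polynomial in \(y\) of degree at most \(n\). Truncate the series of \((1-t^4)k_t\) below degree \(m\), evaluate at \(t=q\) and divide by \(1-q^4\). By Lemma~\ref{lem:coeff} the resulting kernel has
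\[
\epsilon(P)\le\frac{C_sq^m}{\sqrt m}\int(1+|z|)e^{-|z|^2/4}\frac{dx}{(2\pi)^{d/2}}
\le\frac{C_sq^m}{\sqrt m}(1+\sqrt{2d})(s+2)^{d/2}.
\]
The matching lower bound follows from \cite[Theorem~4.5]{DD26} and Lemma~\ref{lem:reduce}(c).
\end{proof}

The factor \((s+2)^{d/2}\) is the true first-order cost of dimension for linear methods.

\begin{corollary}[the gap at small \(\rho\)]\label{cor:slope}
As \(\rho\downarrow0\), \(\lambda(s,\rho)=q\,(s+2)^{\rho/2+o(\rho)}\). Hence, when \(d/m\to\rho\),
\[
\liminf\,(L_{N,d}/E_{N,d})^{1/d}\ge(4s+4)^{1/4}-o_{\rho\downarrow0}(1).
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:fixed} gives \(\lambda\le q(s+2)^{\rho/2}\). Since \eqref{eq:upper} holds at \(d=1\), we have \(T\ge q^2\). It remains to show that \(w\to s+2\).

By \eqref{eq:pa}, \(pT\le q^2\). Equations \eqref{eq:root} and \eqref{eq:deltaT} can be written
\[
(1-\delta)(1+p^2-2pT)=2(1-p)(1-pT),\qquad(1-\delta)(1-p^2)=2\rho\delta(1+p^2).
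\]
They give \((1-q^2)(1-p)^2\le4\rho\). So \(p\to1\), \(1-\delta\sim1-p\) and \(T\to q^2\). By \eqref{eq:pb}, \(1-\omega\sim2(1-p)/(1-q^2)\), and therefore \(w\to2/(1-q^2)=s+2\). The second claim follows from Theorem~\ref{thm:explicit} and \((s+2)^2(1-q^4)=4s+4\).
\end{proof}

\subsection{The constant on the line}

\begin{theorem}[sharp constant]\label{thm:line}
Put \(C_*=(2/\pi)^{3/2}(1-q^4)^{-1}(1+q^2)^{-1/2}\). Then
\[
\lim_{m\to\infty}\frac{\sqrt m\,E_{N,1}}{q^m}=\lim_{m\to\infty}\frac{\sqrt m\,L_{N,1}}{q^m}=(B-1)C_* .
\]
\end{theorem}

Let \(\psi_n(y)=e^{-y^2/4}\operatorname{He}_n(y)/\sqrt{n!}\). These functions are uniformly bounded and orthonormal for \(dy/\sqrt{2\pi}\). Let \(d\Pi(z)=e^{-z^2/4}dz/\sqrt{2\pi}\), a measure of mass \(\sqrt2\). Mehler's formula reads
\begin{equation}\label{eq:mehler}
\gamma(x-u)\,dx=e^{y^2/4}\sum_{n\ge0}q^n\psi_n(y)\psi_n(z)\,d\Pi(z).
\end{equation}
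As in \cite{DD26} we use the differences \(D_0=\psi_0\), \(D_1=\psi_1\) and
\[
D_n=\psi_n-\sqrt{(n-1)/n}\,\psi_{n-2}=-2\psi_{n-1}'/\sqrt n .
\]

Put \(c_0=(2/\pi)^{1/4}\), \(y=2\sqrt m\cos\theta\) and \(\phi=m(\theta-\sin\theta\cos\theta)+\theta/2-\pi/4\). For each fixed integer \(j\), the Plancherel--Rotach formula \cite[Theorem~8.22.9]{Sz75} gives, uniformly for \(\theta\) in compact subsets of \((0,\pi)\),
\begin{equation}\label{eq:pr}
\begin{aligned}
m^{1/4}\psi_{m+j}(y)&=c_0(\sin\theta)^{-1/2}\cos(\phi+j\theta)+o(1),\\
m^{1/4}D_{m+j}(y)&=2c_0(\sin\theta)^{1/2}\cos(\tilde\phi+j\theta)+o(1),
\end{aligned}
\end{equation}
where \(\tilde\phi=\phi-\theta+\pi/2\). In particular, uniformly for bounded \(z\),
\begin{equation}\label{eq:center}
m^{1/4}\psi_{m+j}(z)=c_0\Re(\ii^je^{\ii\phi_z})+o(1),\qquad\phi_z=m\pi/2-\sqrt m\,z .
\end{equation}

\begin{lemma}[uniform bounds]\label{lem:hermite}
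(a) \(|\psi_n(y)|\le C(n+1)^{-1/4}(1+|y|)^{1/2}\) and \(\|D_n\|_\infty\le C(n+1)^{-1/4}\).

(b) For fixed \(j\) and \(0<\theta_1<\pi/2\), one has \(m^{1/4}|D_{m+j}(y)|\le2c_0\sqrt{\sin\theta_1}+o(1)\) uniformly on \(|y|\ge2\sqrt m\cos\theta_1\).

(c) If \(\Psi\) is a combination of \(\psi_0,\dots,\psi_n\), then for real \(\theta,\eta\),
\[
|\Psi(2\sqrt n\cos(\theta+\ii\eta))|\le\|\Psi\|_{L^\infty(\R)}\exp\big(n[\,|\eta|-\tfrac12\sinh(2|\eta|)\cos2\theta\,]\big).
\]
\end{lemma}

\begin{proof}
The bound on \(\psi_n\) follows from \eqref{eq:pr} for \(|y|\le\sqrt n\) and from boundedness elsewhere.

For \(D_n\) we use the argument of \cite[Theorem~4.10]{DD26}. The energy \((\psi_n')^2+(n+\frac12-y^2/4)\psi_n^2\) has derivative \(-y\psi_n^2/2\), so it decreases in \(|y|\). It dominates \((\psi_n')^2\) up to the turning point, beyond which \(|\psi_n'|\) decreases. By \eqref{eq:pr}, its value at the angle \(\theta_1\in(0,\pi/2]\) is \((c_0^2\sin\theta_1+o(1))\sqrt m\) when \(n=m+O(1)\). This proves (b) and the rest of (a).

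For (c), write \(\Psi=Pe^{-y^2/4}\) and \(y=\sqrt n(\zeta+1/\zeta)\). The function \(P(y)\zeta^ne^{-n(1+\zeta^2)/2}\) is holomorphic in the unit disc and has modulus \(|\Psi(y)|\) on the circle. Apply the maximum principle at \(\zeta=e^{\pm\ii\theta-|\eta|}\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
Fix \(0<\varepsilon<1/2\).

\emph{Upper bound.} Choose a real polynomial \(G\) with
\[
G(-1)=0,\qquad|1-t|^{1/2}|G(t)|\le1\ \ (|t|=1),\qquad G(-q^2)\ge(1-\varepsilon)(1+q^2)^{-1/2}.
\]
To obtain it, multiply \(1+t\) by a long Taylor section of \((1-rt)^{-1/2}(1+rt)^{-1}\), with \(r<1\) close to one, and rescale slightly. This works because \(|1\pm t|\le\frac2{1+r}|1\pm rt|\) on the circle. Put
\[
F(t)=(1+q^2t^2)(1-\ii qt)G(t^2),\qquad S(\zeta)=\frac{F(1/\zeta)}{F(\ii q)(1-\ii q\zeta)}=\sum_jS_j\zeta^j .
\]
Then \(S_j=(\ii q)^j\) for \(j\ge0\), and only finitely many \(S_j\) with \(j<0\) are nonzero. On the circle \(|S(\zeta)|=|G(\zeta^2)|\,|1+\ii q\zeta|^2/F(\ii q)\), so
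\begin{equation}\label{eq:symbol}
\frac{|S(\zeta)|+|S(\bar\zeta)|}2=\frac{|G(\zeta^2)|}{(1-q^4)G(-q^2)} .
\end{equation}

Telescoping gives \(\psi_n=\sum_{i\ge0}c_{n,n-2i}D_{n-2i}\), with \(0<c_{n,r}\le1\) and \(c_{n+2i,n}\to1\) for fixed \(i\). The sum in \eqref{eq:mehler} therefore equals \(\sum_nq^nf_n(z)D_n(y)\), where \(f_n=\sum_{i\ge0}q^{2i}c_{n+2i,n}\psi_{n+2i}\). For large \(m\) define
\[
\mathcal R(z,y)=\sum_{j\ge0}q^jf_{m+j}(z)D_{m+j}(y)
+\sum_{j<0}\big[(\Re S_j)f_m(z)+(\Im S_j)f_{m+1}(z)\big]D_{m+j}(y).
\]
The sum in \eqref{eq:mehler} differs from \(q^m\mathcal R\) only by terms \(D_n(y)\) with \(n<m\). So there is a kernel \(P\) with
\[
[\gamma(x-u)-P(x,u)]\,dx=q^me^{y^2/4}\,\mathcal R(z,y)\,d\Pi(z).
\]

By Lemma~\ref{lem:hermite}(a), \(\sqrt m\,|\mathcal R|\le C_{s,\varepsilon}(1+|z|)^{1/2}\) everywhere. For bounded \(z\) and \(\theta\) in a compact subset of \((0,\pi)\), formulas \eqref{eq:pr} and \eqref{eq:center} give, with \(\zeta=e^{\ii\theta}\),
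\[
\sqrt m\,\mathcal R=\frac{2c_0^2\sqrt{\sin\theta}}{1+q^2}\,
\Re\Big[e^{\ii\phi_z}\,\frac{S(\zeta)e^{\ii\tilde\phi}+S(\bar\zeta)e^{-\ii\tilde\phi}}2\Big]+o(1).
\]
Now \(\int|\Re(Ze^{\ii\phi_z})|\,d\Pi\to\frac{2\sqrt2}\pi|Z|\) uniformly for bounded \(Z\), and \(2\sin\theta=|1-\zeta^2|\). By \eqref{eq:symbol},
\[
e_m(y):=\sqrt m\int|\mathcal R|\,d\Pi\le\frac{2C_*}{1-\varepsilon}\,|1-\zeta^2|^{1/2}|G(\zeta^2)|+o(1).
\]
On \(|y|\ge2\sqrt m\cos\theta_1\), Lemma~\ref{lem:hermite}(b) gives \(e_m\le C_{s,\varepsilon}\sqrt{\theta_1}+o(1)\). Hence \(\limsup_m\sup_ye_m(y)\le2C_*/(1-\varepsilon)\). Since \(G(-1)=0\), also \(e_m\to0\) uniformly on bounded sets.

Every law in the class satisfies \(\int_{|y|>M}e^{y^2/4}d\nu\le B-1+Be^{-M^2/4}\). Integrate over \(\nu\), and let \(m\to\infty\) and then \(M\to\infty\). This gives
\[
\limsup\sqrt m\,L_{N,1}/q^m\le(B-1)C_*/(1-\varepsilon).
\]

The signed output has integral one, since \(\int\psi_n\,d\Pi=0\) for \(n\ge1\). On a bounded interval the densities \(\nu*\gamma\) are bounded below uniformly over the class, so the output is positive there for large \(m\). By the pointwise bound on \(\mathcal R\), its negative part has mass \(o(q^m/\sqrt m)\). Normalizing the positive part gives the same upper limit for \(E_{N,1}\).

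\emph{A weighted approximation problem.} Fix a large integer \(J\) and put
\[
\Psi_J=\sum_{i=0}^J(-q^2)^i\psi_{m+2i},\qquad\|U\|_*=\sup_y\frac{|U(y)|}{1+Be^{-y^2/4}} .
\]
Let \(U\) minimize \(\|U\|_*\) over \(\Psi_J+\operatorname{span}_\R(1,\psi_0,\dots,\psi_{m-1})\). We claim that
\begin{equation}\label{eq:distance}
\liminf m^{1/4}\|U\|_*\ge(1-\varepsilon)\frac{\sqrt2\,c_0}{(1-q^4)\sqrt{1+q^2}} .
\end{equation}

Let \(A(t)=\sum_{i\le J}A_it^i\) be a real polynomial and \(W=\sum_iA_i\psi_{m+2i}\). The constant term of \(U\) is its limit at infinity, so it has modulus at most \(\|U\|_*\). Also \(|\int\psi_n\,dy|=2\sqrt\pi|\psi_n(0)|\), as \(\psi_n\) is an eigenfunction of a scaled Fourier transform. Orthonormality gives
\begin{equation}\label{eq:pairing}
\int UW\frac{dy}{\sqrt{2\pi}}=A(-q^2)+O(m^{-1/4}\|U\|_*).
\end{equation}

We bound the left side locally. Let \(y_0=2\sqrt m\cos\theta_0\), with \(\theta_0\) at distance at least \(\theta_1>0\) from \(0\), \(\pi/2\) and \(\pi\). Use the variable \(\xi=\sqrt m\sin\theta_0\,(y-y_0)\). Lemma~\ref{lem:hermite}(c) gives
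\[
|U|/\|U\|_*\le(B+3)e^{|\Im\xi|+o(1)}
\]
locally uniformly in \(\xi\in\mathbb C\). By Montel's theorem these functions form a normal family. Each limit \(V\) is a real entire function of exponential type at most one, with \(|V|\le1\) on \(\R\).

Such a function satisfies the Bernstein--Szeg\H o inequality \(V^2+(V')^2\le1\) on \(\R\) \cite[Section~11.4]{Bo54}. For any phase \(\alpha\), integration by parts then gives
\[
2\Big|\int_0^MV\cos(\xi+\alpha)\,d\xi\Big|\le\int_0^M|V\cos(\xi+\alpha)-V'\sin(\xi+\alpha)|\,d\xi+2\le M+2 .
\]
By \eqref{eq:pr}, on \(0\le\xi\le M\) the function \(m^{1/4}W\) is, up to \(o(1)\), such a cosine with amplitude \(c_0|A(e^{2\ii\theta_0})|(\sin\theta_0)^{-1/2}\). Tile the admissible range of \(y_0\) by these intervals and sum.

The part of \(\{|y|\le2\sqrt m\cosh\theta_1\}\) left out has length \(O(\theta_1\sqrt m)\). By Cauchy--Schwarz it contributes \(O(\sqrt{\theta_1}\,m^{1/4}\|U\|_*)\). Beyond that set the integral of \(|W|\) is exponentially small, by Lemma~\ref{lem:hermite}(c). Letting \(m\to\infty\), then \(M\to\infty\) and \(\theta_1\downarrow0\), we get
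\[
\limsup\frac{|\int UW\,dy|}{\sqrt{2\pi}\,m^{1/4}\|U\|_*}\le\frac{c_0^3}2\int_0^\pi|A(e^{2\ii\theta})|\sqrt{\sin\theta}\,d\theta .
\]

Take for \(A\) a long Taylor section of \((1-rt)^{-1/2}(1+q^2t)^{-2}\), with \(r<1\) close to one. Then \(A(-q^2)\) is close to \((1+q^2)^{-1/2}(1-q^4)^{-2}\), and the last integral is close to \(\pi/(\sqrt2(1-q^4))\). With \eqref{eq:pairing} and \(c_0^4=2/\pi\), this proves \eqref{eq:distance} for all sufficiently large \(J\).

\emph{Lower bound.} Apply the Hahn--Banach theorem in \(C(\R\cup\{\infty\})\). It gives a signed measure \(\tau\) that annihilates \(1,\psi_0,\dots,\psi_{m-1}\), with
\[
\int(1+Be^{-y^2/4})\,d|\tau|\le1,\qquad\int\Psi_J\,d\tau=\|U\|_* .
\]
Its positive and negative parts each have mass at most \(1/2\). Let \(\sigma=e^{-y^2/4}\tau\) on \(\R\), written in the variable \(u\). Its moments of degree less than \(m\) vanish, and \(\sigma_+(\R)=\sigma_-(\R)\le1/(2B)\). Complete each of \(2(B-1)\sigma_\pm\) to a probability law \(\nu_\pm\) by an atom at zero. Both laws lie in \(\mathcal C_{s,1}(B)\) and supply the same data. Therefore
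\[
\min(E_{N,1},L_{N,1})\ge\tfrac14\|(\nu_+-\nu_-)*\gamma\|_1=\tfrac12(B-1)\|\sigma*\gamma\|_1 .
\]

Test \(\sigma*\gamma\) against \(\operatorname{sign}\cos\phi_z\). By \eqref{eq:mehler} the result is \(\sum_{j\ge0}q^{m+j}b_{m+j}\int\psi_{m+j}\,d\tau\), where \(b_n=\int\psi_n\operatorname{sign}(\cos\phi_z)\,d\Pi\). By \eqref{eq:center} and Lemma~\ref{lem:hermite}(a),
\[
m^{1/4}b_{m+j}\to\frac{2\sqrt2\,c_0}{\pi}\cos\frac{j\pi}2,\qquad|b_{m+j}|\le Cm^{-1/4}.
\]
Telescoping gives \(|\int\psi_{m+j}\,d\tau|\le C(j+1)m^{-1/4}\). Hence
\[
\frac{\sqrt m}{q^m}\|\sigma*\gamma\|_1\ge\frac{2\sqrt2\,c_0}\pi\,m^{1/4}\|U\|_*-C_sJq^{2J}-o(1).
\]
By \eqref{eq:distance} the lower limit is at least \(2(1-\varepsilon)C_*-C_sJq^{2J}\). Let \(J\to\infty\) and \(\varepsilon\downarrow0\).
\end{proof}

At \(s=B=2\) the limit is about \(0.553\). The finite-degree lower bounds computed in \cite[Section~12.3]{DD26} for even \(m\) decrease from \(0.618\) at \(m=16\) to \(0.594\) at \(m=100\). Our proof gives no rate of convergence.

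\section{Conclusion}

A series that is linear in the moments is asymptotically minimax on the line, has the optimal order in each fixed dimension, and has the optimal base as long as \(d=o(N)\). Once the dimension is proportional to the degree, any admissible law that matches the moments has an exponentially smaller worst-case error than every such series. The base \(1/R\) of \cite{DD26} is the exact dimension-uniform base for linear methods, and it is not minimax for any \(s\).

The question of the sharp base in proportional dimension, raised in \cite{DD26}, is thus settled for linear methods. For unrestricted methods we have determined the base only to first order as \(s\downarrow0\), and its exact value remains open. All results here concern the information in exact moments. We have not considered the cost of finding a matching law.

\begin{thebibliography}{99}

\bibitem{Bo54} R.~P. Boas, \emph{Entire Functions}. Academic Press, 1954.

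\bibitem{BCD26} A.~Bonito, A.~Cohen, W.~Dahmen, R.~DeVore, G.~Petrova and J.~W. Siegel, Sampling and reconstruction of convex functions. arXiv:2606.04190, 2026.

\bibitem{DD26} T.~N. Do and H.~Q. Dao, Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890, 2026.

\bibitem{DWYZ23} N.~Doss, Y.~Wu, P.~Yang and H.~H. Zhou, Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.} 51 (2023), 62--95.

\bibitem{EI20} A.~Eskenazis and P.~Ivanisvili, Polynomial inequalities on the Hamming cube. \emph{Probab. Theory Related Fields} 178 (2020), 235--287.

\bibitem{MWY25} Y.~Ma, Y.~Wu and P.~Yang, On the best approximation by finite Gaussian mixtures. \emph{IEEE Trans. Inform. Theory} 71 (2025).

\bibitem{MN14} M.~Mendel and A.~Naor, Nonlinear spectral calculus and super-expanders. \emph{Publ. Math. Inst. Hautes \'Etudes Sci.} 119 (2014), 1--95.

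\bibitem{MR77} C.~A. Micchelli and T.~J. Rivlin, A survey of optimal recovery. In \emph{Optimal Estimation in Approximation Theory}, Plenum, 1977, 1--54.

\bibitem{SV26} S.~G. Solodky and Y.~A. Volynets, Optimal recovery from inexact Fourier--Hermite coefficients: minimax error and information complexity. arXiv:2611.39894, 2026.

\bibitem{St93} E.~M. Stein, \emph{Harmonic Analysis}. Princeton University Press, 1993.

\bibitem{Sz75} G.~Szeg\H o, \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society, 1975.

\bibitem{TWW88} J.~F. Traub, G.~W. Wasilkowski and H.~Wo\'zniakowski, \emph{Information-Based Complexity}. Academic Press, 1988.

\bibitem{WW86} A.~G. Werschulz and H.~Wo\'zniakowski, Are linear algorithms always good for linear problems? \emph{Aequationes Math.} 31 (1986), 202--212.

\bibitem{WY20} Y.~Wu and P.~Yang, Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48 (2020), 1981--2007.

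\end{thebibliography}
\end{document}
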